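# Computational Limits of Inductive Matrix Completion in Low-noise Settings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study inductive matrix completion with $d$-dimensional side information when entries are drawn from an arbitrary distribution. For a matrix of rank $r$, about $rd$ noiseless samples determine almost all future entries, and under uniform sampling a convex program finds them. For general distributions, the obvious efficient method is linear regression, which ignores the rank and needs about $d^2$ samples. We show that this method is essentially optimal.

(1) Any polynomial-time algorithm that predicts the signs of 51% of the entries from $d^{2-\gamma}$ noiseless samples yields polynomial-size circuits that refute random constraint systems below the sum-of-squares threshold and break a Goldreich pseudorandom generator. This holds for unrestricted predictors, polylogarithmic rank, incoherent matrices and uniform sampling marginals. (2) Smaller gaps follow from sparse and from ordinary learning parity with noise. (3) For every fixed rank and noise level $\sigma\in[0,1]$, we prove a low-degree lower bound at squared error $rd/N+\sigma\sqrt{rd/N}$ for $N$ samples, which a semidefinite program matches up to logarithms.

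## Introduction

Matrix completion asks for the missing entries of a low-rank matrix $R\in\mathbb R^{m\times n}$. In *inductive matrix completion* (IMC), rows and columns come with known feature vectors, collected in $X\in\mathbb R^{m\times d}$ and $Y\in\mathbb R^{n\times d}$. The model is $R=XMY^\top$ for an unknown $M$ of rank $r$. Given exact observations on a set $\Omega$ of $N$ entries, the usual estimator is
$$
\min_{M'}\|M'\|_*\quad\text{subject to}\quad [XM'Y^\top]_{ij}=R_{ij}\quad\forall (i,j)\in\Omega. \tag{1}
$$

Two kinds of guarantee are known. *Exact recovery* results show that (1) returns $R$ once $N\ge\widetilde O(rd)$, provided the sampling is uniform and the matrices are incoherent. *Approximate recovery* results allow any sampling distribution, but give an error of order $\sqrt{rd/N}$ that does not vanish with the noise.

Ledent, Alves, Lei, Guermeur and Kloft (2023) connected the two under uniform sampling. They described a two-phase behaviour: past a threshold that is nearly linear in $d$, the error becomes proportional to the noise level. They asked for an extension to non-uniform distributions, and for faster rates.

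There is no statistical obstacle to such a threshold. Under any distribution, every rank-$r$ matrix that fits $\widetilde O(rd)$ noiseless samples is exactly right on 99% of future entries. The difficulty is to find one. If the rank constraint is dropped, Gaussian elimination suffices, but the sample size becomes $\widetilde O(d^2)$. We ask where, between $d$ and $d^2$, the threshold lies for efficient algorithms.

Our contributions are the following.

1. We show that the threshold is $d^{2-o(1)}$, assuming that random systems of sparse quadratic equations are hard to refute (Theorem 1). In the worst case, low rank therefore gives an efficient algorithm no polynomial saving over linear regression. Below this threshold, no efficient estimator has an error proportional to the noise (Corollary 3).
2. We obtain the lower bound $d^{4/3-o(1)}$ from sparse learning parity with noise (LPN). We rule out $d\cdot\mathrm{poly}(r,\log d)$ samples using only subexponential hardness of ordinary LPN (Theorem 4).
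3. We identify the error attainable below the threshold in the low-degree polynomial model, for every fixed rank and down to zero noise (Theorem 5 and Proposition 6).

The reductions and the low-degree inequality are unconditional. The conclusions about all polynomial-time algorithms depend on the stated assumptions. Some assumption is needed, since an NP oracle would solve the instances of Theorem 1.

## Related work

**Uniform sampling:** Exact recovery for IMC is due to Xu, Jin and Zhou (2013) and Chen (2015). After Ledent et al. (2023), Yang and Ma (2026) obtained sharp noisy bounds for a nonconvex method, with sample size nearly linear in $d$.

**Arbitrary sampling:** Chiang, Hsieh and Dhillon (2015) and Ledent et al. (2021) proved distribution-free bounds, the latter reaching $\widetilde O(\sqrt{rd/N})$ for Lipschitz losses. Foygel and Srebro (2011) derived squared-error bounds for the max norm from Srebro, Sridharan and Tewari (2010). Proposition 6 adapts their argument to side information.

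**Hardness of completion and regression:** Hardt et al. (2014) proved conditional hardness of matrix completion when the output must have low rank. That does not restrict general predictors. Refutation assumptions were used for sample lower bounds by Daniely, Linial and Shalev-Shwartz (2013) in agnostic classification, and by Barak and Moitra (2016) for tensors. For sparse regression with unrestricted predictors, see Buhai, Ding and Tiegel (2024) and Kelner et al. (2024). We know of no earlier superlinear computational lower bound for unrestricted prediction in noiseless IMC.

**Borrowed techniques:** Lemma B.2 combines the hybrid argument with the minimax argument of Lipton and Young (1994). Lemma B.4 is the sparse error correction of Jain, Lin and Sahai (2021). Interpolating parity on a central window follows Alman and Williams (2017). Theorem 5 hides a moment-matching distribution in a random subspace, as in Diakonikolas, Kane and Stewart (2017). Our main new tool is the encoding of Section B.1.

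## Notation and setting

An *instance* consists of $X,Y,M$ and a distribution $\mathcal D$ on $[m]\times[n]$. We write $x_i,y_j$ for the rows of $X,Y$. The max norm $\|Z\|_{\max}$ is the least value of $\max_i\|u_i\|\max_j\|w_j\|$ over factorizations $Z_{ij}=\langle u_i,w_j\rangle$. The leverage scores of a matrix are the diagonal entries of the projection onto its column space.

**Assumption 1 (Realizability).** The sample $\Omega$ consists of $N$ independent draws $(i,j)\sim\mathcal D$, each with label $R_{ij}+\zeta$. Here $R=XMY^\top$, and the noise $\zeta$ is centred and independent across draws.

A *learner* receives $X$, $Y$, $\mathcal D$ and $\Omega$, and outputs an arbitrary matrix $\widehat R$. It is *efficient* if it runs in randomized polynomial time. It *succeeds* if
$$\mathcal D\{(i,j):\widehat R_{ij}R_{ij}>0\}\ge 0.51 .$$

In a *sign instance*:

- $m=n\le d^2$, and there is no noise;
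- $X,Y$ have entries in $\{0,\pm1\}$;
- both marginals of $\mathcal D$ are uniform;
- $R_{ij}=\pm1$ on the support of $\mathcal D$.

A sign instance is *$C$-regular* if, with $r=(\log d)^C$:

- $X$ and $Y$ have condition number at most $2$ and leverage scores at most $2d/m$;
- $M$ has rank at most $r$ and rational entries of at most $C\log d$ bits;
- $R$ and $R^\top$ have leverage scores at most $2r/m$.

These are the usual conditions for exact recovery. If $\mathcal D$ is replaced by the uniform distribution, then (1), applied after orthonormalizing $X$ and $Y$, recovers such an $R$ from $\widetilde O(d)$ samples (Chen 2015).

**Random quadratic systems:** A *form* is a function $Q(\ell)=\ell^\top\Theta\ell$ on $\{\pm1\}^k$, with $\Theta$ symmetric and rational, that takes both zero and nonzero values. An equation in unknowns $s\in\{\pm1\}^v$ is specified by a pair $e=(I,\tau)$, where $I$ lists $k$ distinct indices and $\tau\in\{\pm1\}^k$. It reads
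$$Q_e(s):=Q(\tau_1s_{I_1},\dots,\tau_ks_{I_k})=0 .$$
A random system consists of independent uniform equations. We say that $Q$ is *$\beta$-refutable* if polynomial-size circuits accept every satisfiable system of $\lfloor v^\beta\rfloor$ equations and accept a random one with probability $o(1)$.

**Assumption 2 (Hardness of refutation).** For every $\beta\in(1,2)$, some form is not $\beta$-refutable.

This is an assumption in the style of Feige (2002). A concrete candidate is
$$Q_6=\ell_1\ell_2-h,\qquad h=\tfrac12(\ell_3\ell_5+\ell_3\ell_6+\ell_4\ell_5-\ell_4\ell_6)\in\{\pm1\}.$$
Its zero set has indicator $(1+P)/2$, where $P=\ell_1\ell_2h$ contains only monomials of degree four. The zero set thus supports a 3-wise uniform distribution. By Kothari et al. (2017), sum-of-squares refutations then require degree $\widetilde\Omega(v^{2-\beta})$.

Assumption 2 also follows if Goldreich's (2000) generator with predicate $P$ is pseudorandom against circuits for $v^\beta$ outputs, for every $\beta<2$ (Lemma B.5). This predicate is 3-resilient and has algebraic immunity two. The standard correlation and linearization attacks therefore need about $v^2$ outputs (Applebaum and Lovett 2016; Dupin, Méaux and Rossi 2021).

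## Main results

### Exact recovery

**Theorem 1.** *For every form $Q$ there is a constant $C$ with the following property. Let $1<\beta'<\beta\le2$. Suppose that, for all large $d$, an efficient learner succeeds with probability at least $2/3$ from $\lfloor d^{\beta'}\rfloor$ samples on every $C$-regular instance. Then $Q$ is $\beta$-refutable.*

*In particular, under Assumption 2, for every $\gamma>0$ there is a $C$ such that no efficient learner succeeds with probability $2/3$ from $d^{2-\gamma}$ samples on all $C$-regular instances.*

The following standard fact shows that the obstruction is computational and that the exponent $2$ is optimal.

**Proposition 2.** *Consider any noiseless instance with $\operatorname{rank}M\le r$. With probability at least $1-\Delta$, every $\widehat R=X\widehat MY^\top$ that fits the sample satisfies*
$$\mathcal D\{\widehat R_{ij}\ne R_{ij}\}=O\!\left(\frac{d^2\log N+\log(2/\Delta)}{N}\right).$$
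*For those with $\operatorname{rank}\widehat M\le r$, the factor $d^2$ may be replaced by $rd$.*

**Remark:** The hard distribution is uniform on the diagonal. Rows and columns are each uniform, and the difficulty comes from their dependence. A strong departure from uniformity is necessary. If $\mathcal D$ dominates a constant multiple of the uniform distribution, then (1) still works, because extra correct constraints can only help.

**Remark:** The hard instances have $X=Y$, so their labels are $x^\top Mx$. Theorem 1 therefore also applies to noiseless learning of networks with one hidden layer, square activations and polylogarithmic width.

**Corollary 3.** *Under Assumption 2, let $\gamma,K>0$ and take $C$ as in Theorem 1. No efficient learner using $d^{2-\gamma}$ samples can guarantee*
$$\mathbb E_{\mathcal D}\min\{1,|\widehat R_{ij}-R_{ij}|\}\le\sigma d^K+o(1)$$
*with probability $2/3$, for all $C$-regular instances, all $\sigma>0$ and all added $\sigma$-subgaussian noise.*

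The bounded-loss guarantee of Ledent et al. (2023) has this shape. Under Assumption 2 it cannot be extended to arbitrary distributions, even by changing the algorithm.

The existence of a gap does not depend on Assumption 2.

**Theorem 4.** *In each case below, for a suitable $C$, no efficient learner succeeds with probability $2/3$ from $N$ samples on all sign instances of rank at most $(\log d)^C$.*

*(a) $N=\lfloor d^{\beta'}\rfloor$, where $1<\beta'<\beta<1+\delta/2$ and $\delta<1$. Assume that polynomial-size circuits cannot distinguish $v^\beta$ samples of 4-sparse LPN, in dimension $v$ with noise rate $v^{-\delta}$, from uniformly labelled samples with advantage $1/2$.*

*(b) $N=\lfloor d\exp((\log d)^{1/5})\rfloor$. Assume that circuits of size $2^{\kappa^{0.9}}$ cannot distinguish LPN samples, in dimension $\kappa$ with noise rate $1/4$, from uniformly labelled samples with advantage $1/2$.*

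An LPN sample is $(\alpha,\nu(-1)^{\langle\alpha,s\rangle})$. The secret $s$ is a uniform binary vector, and the sign $\nu$ equals $-1$ with probability the noise rate. The vector $\alpha$ is uniform, or uniform of weight four in the sparse case.

Sparse LPN has been conjectured hard for $\beta<2-\delta$ (see Dao et al. 2023), so $\delta=2/3$ gives every exponent below $4/3$. Some related conjectures, on arbitrary expanders or over large fields, were recently refuted (Hair and Sahai 2026; arXiv:2612.38101). We do not use those variants.

### Approximate recovery in a low-noise setting

We now ask how small the error can be below the threshold. Fix $r\ge1$, let $rd\le N\le d^2$ and $\sigma\in[0,1]$, and put
$$\epsilon^2=c\max\left\{\frac{rd}N,\ \sigma\sqrt{\frac{rd}N}\right\},\qquad m=n=1000N, \tag{2}$$
where $c\le1/16$ is a small absolute constant.

Let $U,V$ be independent uniform $d\times r$ matrices with orthonormal columns, and set $M=UV^\top/\sqrt r$. For each $t\le m$ independently, draw:

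- a symmetric $S_t$ with $|S_t|$ uniform on $[\epsilon,1.01\epsilon]$;
- an independent $T_t$ uniform on $[1/2,3/2]$;
- vectors $p_t,q_t\in\mathbb R^r$ with independent uniform directions, $\|p_t\|^2=rT_t+\sqrt rS_t$ and $\|q_t\|^2=rT_t-\sqrt rS_t$.

Put $\xi_t=(p_t+q_t)/\sqrt2$ and $\eta_t=(p_t-q_t)/\sqrt2$. With independent standard Gaussian vectors $g_t,g_t'$, set
$$x_t=U\xi_t+(I-UU^\top)g_t,\qquad y_t=V\eta_t+(I-VV^\top)g'_t .$$
Then $R_{ij}=\langle\xi_i,\eta_j\rangle/\sqrt r$, so $R_{tt}=S_t$ and $\|R\|_{\max}\le3\sqrt r$.

Let $\Omega$ consist of $2N$ uniform samples from the diagonal, with $\mathcal N(0,\sigma^2)$ noise. Write $\mathbb P$ for the law of $(X,Y,\Omega)$. Under $\mathbb Q$, the sample has the same law, but $X,Y$ are standard Gaussian matrices independent of each other and of it.

**Theorem 5.** *For fixed $r$ and $d\to\infty$, the following hold.*

*(a) Let $f$ be a polynomial of degree at most $d/\sqrt N$ in the entries of $X,Y$, whose coefficients are arbitrary functions of $\Omega$. Then $\mathbb E_{\mathbb P}f\le C_r(\mathbb E_{\mathbb Q}f^2)^{1/2}$.*

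*(b) Suppose a learner succeeds on this random instance from $N$ samples with probability $\pi$. One call to it gives a test that accepts with probability at least $\pi-o(1)$ under $\mathbb P$, and $o(1)$ under $\mathbb Q$.*

A learner with error less than $\epsilon$ on 51% of the diagonal succeeds. For $N\le d^{2-\gamma}$, it thus solves a testing problem in which polynomials of degree $d^{\gamma/2}$ have bounded advantage. This is the usual low-degree evidence of hardness (Kunisky, Wein and Bandeira 2019). It is not a proof against all algorithms, and the general low-degree conjecture has counterexamples (Mao 2026).

The rate (2) is attained up to logarithmic factors.

**Proposition 6.** *Let $X,Y,\mathcal D$ be arbitrary, let $\|R\|_{\max}\le\Gamma$, and let the noise be $\mathcal N(0,\sigma^2)$ with $\sigma\le\Gamma$. Least squares over $\{XM'Y^\top:\|XM'Y^\top\|_{\max}\le\Gamma\}$ is a semidefinite program. With probability $1-\Delta$, its solution satisfies*
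$$\mathbb E_{\mathcal D}(\widehat R_{ij}-R_{ij})^2\le\widetilde O\!\left(\frac{\Gamma^2d}N+\sigma\sqrt{\frac{\Gamma^2d}N}\right),$$
*where $\widetilde O$ hides logarithms of $d$, $N$ and $1/\Delta$.*

**Remark:** A matrix of rank $r$ has $\|R\|_{\max}\le\sqrt r\max_{ij}|R_{ij}|$ (Foygel and Srebro 2011). The hard instances of Theorem 1 must therefore have polynomially large entries outside the support of $\mathcal D$. Exact recovery under uniform sampling is insensitive to the size of the entries.

## Proof strategy

### Background on existing techniques

To show that prediction is hard, one usually makes the labels pseudorandom. Here each label must be *exactly* a real bilinear function of the features. Spectral and convex methods learn such functions well, and have broken several proposed quadratic generators (Barak et al. 2019).

A satisfiable quadratic system does give low-rank equations that are hard to solve. But all their labels are zero, which is trivial to predict. Revealing the values of random unsatisfied equations instead would expose the solution to a spectral method.

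### Encoding labels in homogeneous equations

An equation of a satisfiable system can be published in two ways. Left unchanged, it has value zero. With fresh random signs, it has the value of $Q$ at a random point. If the system looks random, an observer cannot tell which choice was made.

We treat this choice as a hidden decision to bet. Normalize $Q$ so that it takes the value $1$. To produce a label $z$, start with a deficit of $z$ and repeatedly stake the current deficit. Each bet clears the deficit with constant probability, and once it is cleared we stop betting. After $O(\log v)$ rounds the winnings equal $z$ exactly, with high probability.

The stakes must be fixed in advance, because they are coefficients of $M$. Every deficit is a product of numbers from a fixed finite set, so only polylogarithmically many stakes can occur. We offer all of them in every round, each with its own system. This keeps the rank polylogarithmic. Each decision depends only on earlier rounds, which permits a hybrid argument.

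### The rate below the threshold

In Theorem 5, the pair $(\xi_t,\eta_t)$ matches the first three Gaussian moments given its label, except for one cross-covariance proportional to $S_t$. That term determines the rate (2). The other discrepancies have degree at least four, and detecting them takes about $d^2$ samples.

## Conclusion and future directions

Under arbitrary sampling, the exact recovery threshold of IMC remains nearly linear in $d$ statistically. Under Assumption 2 it becomes $d^{2-o(1)}$ for efficient algorithms. Below it, the low-degree bound indicates that uniform convergence rates are the best available, even without noise.

Three questions remain. Can the reduction reach constant rank, as Theorem 5 suggests? Can the exponent $2$ be derived from ordinary LPN? What is the threshold when $\mathcal D$ is at most a constant multiple of the uniform distribution?

## A. Concentration inequalities and classical results

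**Fact A.1 (Tropp 2015).** Let $x_1,\dots,x_m\in\mathbb R^d$ be independent, with $\mathbb Ex_tx_t^\top=I/v$ and $\|x_t\|^2=d/v$. With probability at least $1-2de^{-m/(8d)}$,
$$\frac m{2v}I\preceq\sum_tx_tx_t^\top\preceq\frac{2m}vI. \tag{3}$$
Also, for fixed matrices $A_t$ with at most $d$ rows and columns, and independent uniform signs $\varepsilon_t$,
$$\mathbb E\Big\|\sum_t\varepsilon_tA_t\Big\|\le\sqrt{2\log(2d)\max\Big\{\Big\|\sum_tA_tA_t^\top\Big\|,\Big\|\sum_tA_t^\top A_t\Big\|\Big\}}.$$

**Fact A.2 (Rónyai et al. 2001; Blumer et al. 1989).** A list of $t$ polynomials of degree at most two in $p$ variables has at most $\binom{2t+p}p$ zero patterns. For a class of VC dimension $p$, with probability $1-\Delta$, every set missed by $N\ge2$ independent draws has mass $O((p\log N+\log(2/\Delta))/N)$.

**Fact A.3 (Hermite tensors).** Let $H_j$ be the Hermite tensor of order $j$, divided by $\sqrt{j!}$. Then $\langle H_j(u),H_j(u')\rangle=\sum h(u)h(u')$, where $h$ ranges over the orthonormal Hermite polynomials of total degree $j$. If $W^\top W=I$ and $g$ is standard Gaussian, then
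$$\mathbb EH_j(W\omega+(I-WW^\top)g)=W^{\otimes j}H_j(\omega).$$
For $\omega\in\mathbb R^{2r}$, Mehler's formula gives $\sum_j2^{-j}\|H_j(\omega)\|^2=(4/3)^re^{\|\omega\|^2/3}$.

**Fact A.4 (Meckes 2019, Chapter 5).** Let $F$ be a 1-Lipschitz function, in Frobenius norm, of a uniform $d\times r$ matrix with orthonormal columns, where $r<d$. Then $\Pr(F\ge\mathbb EF+u)\le2e^{-c_1du^2}$ for an absolute $c_1>0$.

**Fact A.5 (Srebro et al. 2010, Theorem 1).** Suppose the squared loss is at most $b$ on a class with worst-case Rademacher complexity $\mathfrak R_N$ and optimal risk $L^*$. With probability $1-\Delta$, the empirical minimizer has excess risk $O(\sqrt{L^*\chi}+\chi)$, where $\chi=\mathfrak R_N^2\log^3N+b\log(1/\Delta)/N$.

## B. Main technical lemmas

### B.1 The encoding

Fix a form $Q$ and $\beta\in(1,2]$. Rescale $Q$ so that it takes the value $1$, which does not change its zeros. Let $\mathcal V$ be the set of nonzero values of $1-Q$, and put
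$$L=\lceil2^{k+2}\log v\rceil,\qquad G=\Big\{\pm\prod_{u\in\mathcal V}u^{j_u}:\ j_u\in\{0,\dots,L\}\Big\}.$$
A *level* is a pair $\lambda=(l,g)\in[L]\times G$, with *round* $l$ and *stake* $g$. Order the levels by increasing round. Their number $\Lambda$ is at most $2L(L+1)^{|\mathcal V|}$, which is polylogarithmic in $v$. Put $m=\lfloor v^\beta/\Lambda^2\rfloor$.

The encoding takes a vector $z\in\{\pm1\}^m$. For each level it also takes a system $F_\lambda=(f_{t,\lambda})_{t\le m}$ and an assignment $s_\lambda$. It outputs an array of equations $E=(e_{t,\lambda})$, as follows.

For each $t$, start with the deficit $g_{t,1}=z_t$. In round $l=1,\dots,L$:

1. At every level $\lambda=(l,g)$ with $g\ne g_{t,l}$, set $e_{t,\lambda}=f_{t,\lambda}$.
2. If $g_{t,l}\ne0$, let $\lambda=(l,g_{t,l})$. Obtain $e_{t,\lambda}$ from $f_{t,\lambda}$ by replacing its signs with fresh uniform ones, and set
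$$g_{t,l+1}=g_{t,l}\big(1-Q_{e_{t,\lambda}}(s_\lambda)\big).$$
3. If $g_{t,l}=0$, set $g_{t,l+1}=0$.

By induction, every deficit lies in $G\cup\{0\}$, so the level needed in step 2 exists.

For $e=(I,\tau)$, let $\phi(e)\in\mathbb R^{kv}$ consist of $k$ blocks of length $v$. The $p$-th block is $\tau_p$ times the $I_p$-th basis vector. Then $\phi(e)^\top(\Theta\otimes ss^\top)\phi(e)=Q_e(s)$. Define
$$x_t=(\phi(e_{t,\lambda}))_\lambda\in\mathbb R^{kv\Lambda},\qquad M=\bigoplus_{\lambda=(l,g)}g\,\Theta\otimes s_\lambda s_\lambda^\top. \tag{4}$$
The features depend only on $E$. The matrix $M$ has rank at most $k\Lambda$ and entries of $O(\log v)$ bits.

**Lemma B.1.** *Fix $z$ and the pairs $(F_\lambda,s_\lambda)$. With probability at least $1-1/m$, we have $x_t^\top Mx_t=z_t$ for every $t$ such that $s_\lambda$ satisfies $f_{t,\lambda}$ for all $\lambda$.*

*Proof.* For such a $t$, the unchanged equations contribute zero. Round $l$ therefore contributes exactly $g_{t,l}-g_{t,l+1}$, and
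$$x_t^\top Mx_t=z_t-g_{t,L+1}.$$
In step 2, the argument of $Q$ is uniform on $\{\pm1\}^k$ given the past. The deficit thus becomes zero with conditional probability at least $2^{-k}$. Hence
$$\Pr(g_{t,L+1}\ne0)\le(1-2^{-k})^L\le v^{-4}\le m^{-2}.$$
A union bound over $t$ finishes the proof. ∎

### B.2 From prediction to refutation

**Lemma B.2.** *Let $\mathcal F$ be a nonempty set of pairs $(F,s)$, where $F$ has $m$ equations. Let $z$ be uniform. Suppose a randomized polynomial-size circuit $\mathcal T(z,E)$ accepts:*

- *with probability at least $0.6$ when $E$ encodes $z$ using any fixed pairs from $\mathcal F$;*
- *with probability at most $0.1$ when $E$ is uniform and independent of $z$.*

*Then there is a polynomial-size circuit that takes $\Lambda^2$ systems and accepts whenever all of them occur in $\mathcal F$. It accepts independent random systems with probability at most $e^{-\Lambda/4}$.*

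*Proof.* For a function $A$ of one system, write $\bar A$ for its mean on a random system.

*Step 1: a fixed distribution.* Let $\mathcal P$ be any distribution on $\mathcal F$, and draw the pairs independently from it. In experiment $j$, keep the first $j$ levels of the encoding and replace the others by independent random systems. The test accepts with probability at least $0.6$ in experiment $\Lambda$, and at most $0.1$ in experiment $0$. So for some $j$, the acceptance probability rises by at least $1/(2\Lambda)$ from experiment $j-1$ to experiment $j$.

Let level $j$ be $(l,g)$. Given an input system $F$, do the following.

- Generate $z$ and the first $j-1$ levels, including their assignments. This determines the set $B=\{t:g_{t,l}=g\}$, which depends only on earlier rounds.
- Place $F$ at level $j$, after refreshing the signs of its equations in $B$. No assignment for $F$ is needed.
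- Fill the later levels with random systems, and run $\mathcal T$.

If $F$ comes from $\mathcal P$, this is experiment $j$. If $F$ is random, it remains uniform and independent of the past after the refresh, so this is experiment $j-1$.

By averaging, we may fix all the randomness other than $F$. This gives a deterministic circuit $A$ with
$$\mathbb E_{\mathcal P}A(F)-\bar A\ge\frac1{2\Lambda}.$$
Its size is bounded by a polynomial that does not depend on $\mathcal P$, because the draws from $\mathcal P$ are now constants.

*Step 2: all systems at once.* Apply the minimax theorem to the finite game between $\mathcal F$ and circuits of that size, with payoff $A(F)-\bar A$. It gives a distribution on circuits whose expected payoff is at least $1/(2\Lambda)$ for every $F$ occurring in $\mathcal F$.

There are at most $(2v)^{km}$ systems. By Hoeffding's inequality and a union bound, some average $\Phi$ of $O(\Lambda^2m\log v)$ circuits satisfies
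$$\Phi(F)\ge\bar\Phi+\frac1{4\Lambda} \tag{5}$$
for every such $F$. Condition (5) can be checked by a polynomial-size circuit, and its right side is at most $1$. By Markov's inequality, a random system satisfies (5) with probability at most
$$\frac{\bar\Phi}{\bar\Phi+1/(4\Lambda)}\le1-\frac1{4\Lambda}.$$
The final circuit accepts if all $\Lambda^2$ systems satisfy (5). ∎

Given a learner, define the *prediction test* on $(X,Y,z)$ as follows. Draw $N$ uniform indices $t\in[m]$. Give the learner $X$, $Y$, the uniform distribution on the diagonal, and the samples $((t,t),z_t)$. Accept if $\widehat R_{tt}z_t>0$ for at least $0.51m$ indices. Reject if the learner exceeds its time bound.

**Lemma B.3.** *If $z$ is uniform and independent of $(X,Y)$, and $N=o(m)$, then the prediction test accepts with probability $o(1)$.*

*Proof.* Condition on the learner's input and coins. At least $m-N$ of the $z_t$ remain independent uniform signs. Acceptance requires at least $0.51m-N$ agreements among them. By Hoeffding's inequality this has probability $e^{-\Omega(m)}$. ∎

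### B.3 Sparse errors and Goldreich's generator

**Lemma B.4.** *Place the indices $t\in[m]$, by a uniform injection, in the cells of $J=\lceil m/w^2\rceil$ grids of size $w\times w$. Let $x_t',y_t'\in\mathbb R^{Jw}$ be the indicator vectors of the pairs (grid, row) and (grid, column) of $t$. Fix $u\in\mathbb R^m$ with at most $m/w^2$ nonzero entries.*

*With probability at least $1-1/m$, some $M'$ of rank at most $\rho=\lceil2\log_2m\rceil+1$ satisfies $x_t'^\top M'y_t'=u_t$ for all $t$.*

*Proof.* A given grid receives at least $\rho$ nonzero entries with probability at most $\binom J\rho J^{-\rho}\le1/\rho!\le m^{-2}$. So with probability at least $1-1/m$, no grid does.

In that case, the matrix of values in grid $i$ factors as $A_iB_i^\top$ with $A_i,B_i\in\mathbb R^{w\times\rho}$. Stack the $A_i$ into $A$ and the $B_i$ into $B$, and take $M'=AB^\top$. Only its diagonal blocks are evaluated. ∎

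Goldreich's generator with predicate $P$ outputs pairs $(I,P(s_I))$, for a uniform secret $s$ and independent uniform tuples $I$ of distinct indices.

**Lemma B.5.** *If $Q_6$ is $\beta$-refutable, then polynomial-size circuits distinguish $\lfloor v^\beta\rfloor$ such pairs from uniformly labelled pairs with advantage $1-o(1)$.*

*Proof.* The coefficients of $2h$ form a $2\times2$ sign matrix with one minus sign. Negating variables produces a sign matrix with an odd number of minus signs. Every such matrix is, up to a global sign, a row and column permutation of the original.

Hence, for each $(\tau_2,\dots,\tau_6)$, there are a permutation $\pi$ of the positions and a sign $\varsigma$ such that
$$P(\tau_1\ell_{\pi(1)},\dots,\tau_6\ell_{\pi(6)})=\varsigma\tau_1P(\ell).$$
Given a pair $(I,b)$, draw $\tau_2,\dots,\tau_6$ uniformly, set $\tau_1=\varsigma b$, and output the equation $(I\circ\pi,\tau)$. It is equivalent to $P(s_I)=b$, and it is uniform when $b$ is uniform. Generator outputs thus map to satisfiable systems, and uniformly labelled pairs map to random systems. ∎

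## C. Proofs of the results on exact recovery

**Proof of Theorem 1.** Put $d=kv\Lambda$ and $N=\lfloor d^{\beta'}\rfloor$. Since $\Lambda$ is polylogarithmic and $\beta'<\beta$, we have $N=o(m)$.

Define $\mathcal T(z,E)$ as follows. Form $X$ from the rows in (4). If (3) fails, accept. Otherwise run the prediction test on $(X,X,z)$.

Suppose first that $E$ is uniform and independent of $z$. The rows are independent, with $\|x_t\|^2=k\Lambda=d/v$. The independent signs give $\mathbb Ex_tx_t^\top=I/v$. Since $m/d=v^{\beta-1-o(1)}$, Fact A.1 and Lemma B.3 show that $\mathcal T$ accepts with probability $o(1)$.

Now let $\mathcal F$ consist of all pairs in which $s$ satisfies $F$, and let $E$ encode $z$ using such pairs. By Lemma B.1, with probability at least $1-1/m$, the diagonal of $R=XMX^\top$ equals $z$. We check that the instance is then $C$-regular whenever (3) holds.

By (3), $X$ has condition number at most $2$. Its leverage scores are at most $k\Lambda\cdot2v/m=2d/m$. The bounds on the rank and entries of $M$ were noted after (4).

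For the leverage scores of $R$, put $\Sigma=\bigoplus_\lambda I_k\otimes s_\lambda$, so that $\Sigma^\top\Sigma=vI$. The symmetric matrix $R$ has its column space inside that of $X\Sigma$. The matrix $X\Sigma$ has $k\Lambda$ columns and entries $\pm1$, and (3) gives $(X\Sigma)^\top X\Sigma\succeq(m/2)I$. So the leverage scores of $R$ are at most $2k\Lambda/m$. The instance is therefore $C$-regular for a constant $C$ depending only on $Q$.

It follows that $\mathcal T$ accepts with probability at least $2/3-1/m\ge0.6$. Apply Lemma B.2 to $\Lambda^2$ disjoint blocks of $m$ equations from a system of $\lfloor v^\beta\rfloor$ equations. Every block of a satisfiable system is satisfiable, so the resulting circuit accepts all satisfiable systems. It accepts a random system with probability $o(1)$. ∎

**Proof of Proposition 2.** The error set of $\widehat M$ is $\{(i,j):x_i^\top(\widehat M-M)y_j\ne0\}$, and the sample misses it. Matrices of rank at most $2r$ are parametrized quadratically by $p=4rd$ variables. Arbitrary matrices are parametrized linearly by $p=d^2$ variables. Since $\binom{21p}p<2^{10p}$, the corresponding classes of error sets have VC dimension less than $10p$. Apply Fact A.2 to each class. ∎

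**Proof of Corollary 3.** Given noiseless samples, add independent uniform noise $\pm\sigma$, with a rational $\sigma$ between $d^{-K}/20$ and $d^{-K}/10$. By Markov's inequality, the supposed learner has error less than $1$ on mass at least $0.9-o(1)$. It therefore succeeds, contradicting Theorem 1. ∎

**Proof of Theorem 4(a).** Take $Q=(\ell_1\ell_2-\ell_3\ell_4)/2$, whose equations are parity equations on four variables. Convert a sparse LPN sample into an equation by ordering its support at random and choosing $\tau$ uniformly with product equal to the label. Uniform labels then give uniform equations.

Let $\mathcal F$ consist of the pairs in which $s$ violates at most $2v^{-\delta}m$ equations. Put $w=\lfloor(2\Lambda v^{-\delta})^{-1/2}\rfloor$. By Lemma B.1, with probability $1-o(1)$, the vector $u_t=z_t-x_t^\top Mx_t$ has at most $2\Lambda v^{-\delta}m\le m/w^2$ nonzero entries.

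Let $\mathcal T$ draw the features of Lemma B.4 independently, and run the prediction test with rows $(x_t,x_t')$ and $(x_t,y_t')$. Since $\beta<1+\delta/2$, the added dimension is at most $m/w+w=o(v)$. Hence $N=o(m)$ still holds.

For an encoding, with probability $1-o(1)$, the matrix $M\oplus M'$ fits every $z_t$ exactly and has polylogarithmic rank. So $\mathcal T$ accepts with probability at least $2/3-o(1)$. For a uniform array it accepts with probability $o(1)$, by Lemma B.3.

Lemma B.2 now applies. By a Chernoff bound, all $\Lambda^2$ blocks of a sparse LPN instance occur in $\mathcal F$ with probability $1-o(1)$. The resulting circuit therefore has advantage $1-o(1)$. ∎

**Proof of Theorem 4(b).** Let $q$ be the least odd integer above $\kappa^{1/5}$. For each $t$, draw a uniform sign $z_t$ and take $q$ fresh challenge samples $(\alpha_j,b_j)$. Publish the $\alpha_j$ and the products $c_j=z_tb_j$.

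Suppose the samples are LPN samples with secret $s$ of Hamming weight $|s|$. By Hoeffding's inequality, the integer $\langle\alpha_j,s\rangle$ lies within $\sqrt{\kappa q}$ of $|s|/2$, except with probability $2e^{-2q}$. Some real polynomial $p$ of degree at most $2\sqrt{\kappa q}$ equals $(-1)^i$ at all integers $i$ in this window. Writing majority as a multilinear polynomial, consider
$$f_s=\operatorname{Maj}\big(c_1p(\langle\alpha_1,s\rangle),\dots,c_qp(\langle\alpha_q,s\rangle)\big).$$
This equals $z_t$ except with probability $2qe^{-2q}+e^{-q/8}\le2e^{-q/8}$. Its degree in the $q(\kappa+1)$ published bits is at most $q(2\sqrt{\kappa q}+1)$.

Let $x_t$ list all multilinear monomials of at most this degree, and let $y_t=1$. Then $f_s=x_t^\top My_t$ for an $M$ of rank at most one. The number $d_0$ of monomials satisfies $d_0\ge2^q$ and $\log d_0=O(\kappa^{4/5}\log\kappa)$.

Take $w=\lfloor e^{q/20}\rfloor$ and $m=wd_0$. By Markov's inequality, with probability $1-o(1)$, at most $m/w^2$ labels differ from $f_s$. Append the features of Lemma B.4 and pad with zeros to dimension $d=3d_0$. With probability $1-o(1)$ this gives a sign instance of rank $O(\log d)$ with diagonal $z$. The prediction test then accepts with probability at least $2/3-o(1)$.

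If the challenge labels are uniform, the features are independent of $z$. Since $(\log d)^{1/5}=o(q)$, we have $N=o(m)$, and the test accepts with probability $o(1)$. Its size is $\mathrm{poly}(m)=2^{o(\kappa^{0.9})}$, contradicting the assumption. ∎

## D. Proofs of the results on approximate recovery

**Proof of Theorem 5(a).** Put $D=\lfloor d/\sqrt N\rfloor$, $W=U\oplus V$ and $\omega_t=(\xi_t,\eta_t)$. Note that $\|\omega_t\|^2=2rT_t\le3r$.

*Step 1: expansion.* The sample has the same law under $\mathbb P$ and $\mathbb Q$. Expand $f$ in orthonormal Hermite polynomials $h$ of $(X,Y)$. Cauchy–Schwarz gives $(\mathbb E_{\mathbb P}f)^2\le\mathcal A\,\mathbb E_{\mathbb Q}f^2$, where
$$\mathcal A=\mathbb E_\Omega\sum_{\deg h\le D}\big(\mathbb E_{\mathbb P}[h\mid\Omega]\big)^2.$$

The matrix $W$ is independent of $\Omega$, and the pairs $(x_t,y_t)$ are independent given $(W,\Omega)$. Let $W'$ be an independent copy of $W$. Put $A=W^\top W'$, $\rho=\|A\|_{\rm Fr}$ and $\bar H_{t,j}=\mathbb E[H_j(\omega_t)\mid\Omega]$. By Fact A.3,
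$$\mathcal A=\mathbb E\sum_{j_1+\dots+j_m\le D}\ \prod_{t\le m}\big\langle\bar H_{t,j_t},A^{\otimes j_t}\bar H_{t,j_t}\big\rangle. \tag{6}$$
Condition on $A$ and on the sampled indices. Let $k_t$ count the occurrences of $t$, so that $\sum_tk_t=2N$. The factors in (6) are now independent, and we bound their expected absolute values.

*Step 2: single factors.* For $j=0$ the factor is $1$. For odd $j$ it vanishes, since $\omega_t$ is symmetric given $S_t$. For $j\ge4$, Mehler's formula and Jensen's inequality bound it by $4^r(2\rho)^j$.

For $j=2$, the construction gives
$$\mathbb E[\omega_t\omega_t^\top\mid S_t]=I+\frac{S_t}{\sqrt r}J,\qquad J=\begin{pmatrix}0&I_r\\I_r&0\end{pmatrix}.$$
Thus $\bar H_{t,2}=\bar S_tJ/\sqrt{2r}$, where $\bar S_t=\mathbb E[S_t\mid\Omega]$. Since $|\operatorname{tr}(JAJA^\top)|\le\rho^2$, the factor is at most $\bar S_t^2\rho^2/(2r)$ in absolute value.

We claim that
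$$\mathbb E\bar S_t^2\le3k_t\theta,\qquad\theta:=\min\{\epsilon^2,\epsilon^4/\sigma^2\}\le c\,rd/N, \tag{7}$$
where $\theta=\epsilon^2$ if $\sigma=0$. If $k_t=0$, then $\bar S_t=0$. Otherwise put $\bar\epsilon=1.01\epsilon$ and $\sigma_t^2=\sigma^2/k_t$. We always have $\bar S_t^2\le\bar\epsilon^2$, and this proves (7) when $\sigma_t\le\bar\epsilon$.

When $\sigma_t>\bar\epsilon$, let $\bar z_t$ be the mean label at $t$. Then
$$|\bar S_t|=\Big|\mathbb E\big[\,|S_t|\tanh(|S_t|\bar z_t/\sigma_t^2)\mid\Omega\big]\Big|\le\bar\epsilon^2|\bar z_t|/\sigma_t^2.$$
Since $\mathbb E\bar z_t^2\le2\sigma_t^2$, we get $\mathbb E\bar S_t^2\le\min\{\bar\epsilon^2,2k_t\bar\epsilon^4/\sigma^2\}$. This proves (7).

The degree-two factors therefore have total expected absolute value at most $3N\theta\rho^2/r\le3cd\rho^2$.

*Step 3: summation.* Let $\Psi(\rho)=4^rm\sum_{j\ge4}(2\rho)^j$. Write $[\cdot]_{\le D}$ for the truncation of a formal power series in $\rho$. For series $u_t$ with nonnegative coefficients, $\prod_t(1+u_t)$ is dominated coefficientwise by $\exp(\sum_tu_t)$. Hence (6) gives
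$$\mathcal A\le\mathbb E\Big[e^{3cd\rho^2}\,[e^{\Psi}]_{\le D}(\rho)\Big].$$

The function $U'\mapsto\|U^\top U'\|_{\rm Fr}$ is 1-Lipschitz with mean at most $r/\sqrt d$, and the same holds for $V$. By Fact A.4, $\mathbb Ee^{c_0d\rho^2}=O_r(1)$ with $c_0=c_1/4$.

Set $\rho_0^2=2D/(c_0d)$, which is at most $2/(c_0\sqrt N)$. For large $d$ we have $2\rho_0\le1/2$, so
$$\Psi(\rho_0)\le32\cdot4^rm\rho_0^4=O_r(1).$$
Nonnegativity of the coefficients gives, for every $\rho\ge0$,
$$[e^\Psi]_{\le D}(\rho)\le e^{\Psi(\rho_0)}\max\{1,\rho/\rho_0\}^D\le e^{\Psi(\rho_0)}e^{D\rho^2/\rho_0^2}=e^{\Psi(\rho_0)}e^{c_0d\rho^2/2}.$$
Taking $c\le c_0/6$ yields $\mathcal A=O_r(1)$. ∎

**Proof of Theorem 5(b).** Train the learner on the first $N$ samples. Call an index *new* if it does not occur among them. Let $Z$ be the average, over the last $N$ samples $((t,t),z)$, of
$$\mathbf 1\{t\text{ is new}\}\operatorname{sign}(\widehat R_{tt})\operatorname{sign}(z).$$

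Put $\psi(u)=\mathbb E\operatorname{sign}(u+\zeta)$. This function is odd, and it is nondecreasing and concave on $[0,\infty)$. So $\psi(\epsilon)\le|\psi(S_t)|\le1.01\psi(\epsilon)$. Moreover $\psi(\epsilon)\ge\frac12\min\{1,\epsilon/\sigma\}$, and (2) gives $N\psi(\epsilon)^2\to\infty$.

Under $\mathbb P$, condition on the instance and on a successful training run. Then $Z$ has variance at most $1/N$ and mean at least
$$(0.509-1.01\cdot0.49)\,\psi(\epsilon)\ge0.014\,\psi(\epsilon).$$

Under $\mathbb Q$, condition on the training run and on all sampled indices. Distinct new indices contribute independent symmetric variables to $NZ$, each bounded by its multiplicity $k_t'$ among the last $N$ samples. Hence $\mathbb EZ^2\le\mathbb E\sum_tk_t'^2/N^2\le2/N$.

Accept when $Z\ge0.007\psi(\epsilon)$. Chebyshev's inequality gives both claims. ∎

**Proof of Proposition 6.** We first bound the worst-case Rademacher complexity. Fix any $N'$ entries $(i_t,j_t)$. Let $\tilde X,\tilde Y$ be orthonormal bases for the column spaces of the matrices with rows $x_{i_t}$ and $y_{j_t}$, and write $\tilde x_t,\tilde y_t$ for their rows.

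For $Z$ in the class, the matrix $(Z_{i_sj_t})_{s,t\le N'}$ has nuclear norm at most $N'\Gamma$. It therefore equals $\tilde XB\tilde Y^\top$ for some $B$ with $\|B\|_*\le N'\Gamma$.

Call $t$ *light* if $\|\tilde x_t\|^2$ and $\|\tilde y_t\|^2$ are both at most $4d/N'$. At least half of the indices are light. By duality and Fact A.1,
$$\mathbb E\sup_Z\Big|\sum_{t\text{ light}}\varepsilon_tZ_{i_tj_t}\Big|\le N'\Gamma\;\mathbb E\Big\|\sum_{t\text{ light}}\varepsilon_t\tilde x_t\tilde y_t^\top\Big\|\le\Gamma\sqrt{8dN'\log(2d)}.$$
Start with $N'=N$ and repeat the argument on the remaining indices, whose number at least halves each time. Summing the geometric series gives $\mathfrak R_N\le10\Gamma\sqrt{d\log(2d)/N}$.

Now clip the noise at $u=\sigma\sqrt{2\log(4N/\Delta)}$. With probability at least $1-\Delta/2$, this leaves the sample unchanged. The clipped noise is centred, so the excess risk equals $\mathbb E_{\mathcal D}(\widehat R_{ij}-R_{ij})^2$. Apply Fact A.5 with $L^*\le\sigma^2$, $b=(2\Gamma+u)^2$ and failure probability $\Delta/2$. ∎
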